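# Coordinatewise Optimal Performance Bounds under Multiplicative Lognormal Noise: Applications to Pooled RT-PCR Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pooled RT-PCR testing, the viral loads of $p$ samples, $s$ of them infected, are inferred from $n$ pools whose loads are observed up to a lognormal factor. Das, Ninan, Bhaskar and Rajwade bounded the $\ell_2$ error of the LASSO and a weighted LASSO for Bernoulli($q$) pools. Their bounds assume a linearized noise model and $n\gtrsim s\ln p/(q(1-q))^2$. They scale with the total viral load and do not vanish with the noise. We give a polynomial-time estimator for the exact model that needs only $n\gtrsim s\ln(ep/s)+\ln p/(q(1-q))$ pools, and we bound its error separately for every sample. The bound is governed by the Fisher information about that sample when all other loads are known, so a few strong positives do not mask the weak ones. For $q\le1/2$ and any fixed noise level, the bound is optimal for every nonnegative signal and every coordinate, up to a constant factor in $n$. We also determine the minimax relative $\ell_2$ error on both sides of a transition in $q$, and show that $q\asymp1/s$ attains the best rate of any pooling scheme, including adaptive ones.

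## 1. Introduction

An RT-PCR machine amplifies viral genetic material in cycles and reports when fluorescence crosses a threshold. Growth is exponential, so a Gaussian error in the reported cycle becomes a lognormal factor in the inferred load [2]. When infections are rare, tests can be saved by mixing samples into pools [3]. Compressed sensing methods such as Tapestry [2] recover the individual loads from a single round of pooled tests.

The strongest guarantees we know for this problem are those of Das et al. [1], who adapted the weighted LASSO analysis of Hunt et al. [4]. Let $x^*$ be the vector of loads, $S$ its support, $\kappa$ the standard deviation of the logarithm of a reading, and $\bar q=q(1-q)$. Their main result [1, Propositions 1–3] is $\|\hat x-x^*\|_2\lesssim\|\beta_S\|_2$ for certain data-dependent weights $\beta_k$. For $q\le 1/2$, the typical size of their $\beta_k$ is at least of order

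$$
\kappa\,\big(x_k^*+q\|x^*\|_1\big)\sqrt{\frac{\ln p}{nq}}+\|x^*\|_1\frac{\ln p}{n}. \tag{1}
$$

The result treats a first-order expansion of the noise as exact, and it requires $\kappa\lesssim1/\sqrt{\ln p}$ and $n\gtrsim s\ln p/\bar q^2$. No lower bound is given. The dependence on $\|x^*\|_1$ is a serious restriction, because viral loads span about seven orders of magnitude [5].

In this paper we prove a bound of the same form, for a new estimator, with the following improvements.

1. The noise model is exact, any $\kappa\le1$ is allowed, and $n\gtrsim s\ln(ep/s)+\ln p/\bar q$ pools suffice. If $n\gtrsim\ln p/(\bar q\kappa^2)$, sparsity is not needed.
2. The bound holds coordinate by coordinate, and there are no false positives.
3. The second term of (1) disappears. In the first term, the mean load of a pool is replaced by a harmonic-type mean, which can be arbitrarily smaller.
4. We prove matching lower bounds, both for each individual signal and in the minimax sense.

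The thesis [6], which we know only from its description in [1], analyses the unweighted LASSO without linearization. Banerjee et al. [7, 8] debias the LASSO for pools with membership errors. Their theory assumes additive Gaussian noise, and [8] treats lognormal noise experimentally. Li et al. [9] study noisy pooled tests of binary signals. Guarantees for nonnegative recovery from binary matrices in terms of a norm of the noise vector appear in [10–12]. Under multiplicative noise, that norm is dominated by the strongest samples. Tropical group testing [5, 13] handles widely varying loads by idealizing a reading as the largest load in the pool. Finally, the speckle model of [14] also has multiplicative noise, but there the noise acts on the signal before it is measured.

## 2. Theory

### 2.1 Problem Formulation

Let $x^*\in[0,\infty)^p$ be fixed. The pooling matrix $A\in\{0,1\}^{n\times p}$ has independent Bernoulli($q$) entries and rows $a_i$. The readings are

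$$
y_i=\langle a_i,x^*\rangle\, e^{\kappa g_i},\qquad g_i\sim\mathcal N(0,1), \tag{2}
$$

with the $g_i$ independent of each other and of $A$. In the notation of [1], $\kappa=\sigma\ln(1+q_a)$ with $\sigma<1$ and $q_a\le1$, so $\kappa<1$. As in [1], $q$ and $\kappa$ are known. The letters $c,C$ denote positive absolute constants that may change from line to line.

Write $(a,y)$ for a generic pool and its reading. Let $\mu=\langle a,x^*\rangle$ be its load, and let $\mu_{-k}=\mu-a_kx_k^*$. For $\alpha\in(0,1/2]$, define

$$
\tau_\alpha=\min\{t\ge0:\mathbb P(\mu\le t)\ge\alpha\},\qquad
\omega_k=\frac{\kappa}{\sqrt{n\bar q}}\left(\mathbb E\frac1{(x_k^*+\mu+\tau_\alpha)^2}\right)^{-1/2}, \tag{3}
$$

with $\omega_k=0$ if the expectation is infinite.

To interpret $\omega_k$, suppose that $x_k^*>0$ and all other loads are known. The Fisher information about $x_k^*$ is then $nq\kappa^{-2}\,\mathbb E(x_k^*+\mu_{-k})^{-2}$. So for $q\le1/2$, $\omega_k$ is, within a constant factor, the Cramér–Rao standard deviation of this one-parameter problem after the low quantile $\tau_\alpha$ is added to each pool.

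A simple upper bound on $\omega_k$ will be useful. Let $\Lambda_j$ be the total load left after removing the $j$ largest loads, so that $\Lambda_0=\|x^*\|_1$. A pool avoids those $j$ samples with probability $(1-q)^j$. Markov's inequality then gives $\mathbb P(\mu\le2q\Lambda_j)\ge(1-q)^j/2$. Hence, whenever $(1-q)^j\ge2\alpha$, we have $\tau_\alpha\le 2q\Lambda_j$ and

$$
\omega_k\le\kappa\,(x_k^*+4q\Lambda_j)\sqrt{\frac{2}{n\bar q(1-q)^j}}. \tag{4}
$$

The choice $j=0$ is always allowed.

### 2.2 Estimation methods

Split the pools into four batches of $N=n/4$, discarding at most three pools if necessary. The split concerns only the decoder, and all tests are run in one round.

Section 2.3 constructs a surrogate vector $\tilde x$ and weights $\beta_k\ge0$. Our estimator is the weighted LASSO

$$
\hat x=\operatorname*{argmin}_x\ \|\tilde x-x\|_2^2+2\sum_{k=1}^p\beta_k|x_k|. \tag{5}
$$

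The minimum is over nonnegative $x$ that vanish on all *cleared* samples, meaning those that belong to a first-batch pool with reading zero. Thus $\hat x_k=(\tilde x_k-\beta_k)_+$ for each uncleared $k$. As in [1, 4], we seek the smallest weights that dominate the error in the surrogate data:

$$
\text{Condition }\mathscr C:\qquad|\tilde x_k-x_k^*|\le\beta_k\quad\text{for all }k.
$$

### 2.3 Assumptions and Data-Dependent Weights

The estimator has two parameters, a quantile level $\alpha\in(0,1/2]$ and a confidence parameter $L\ge1$. We assume the following.

- **A1.** $p\ge2$, $q\in(0,1)$ and $0<\kappa\le1$.
- **A2.** The integer $s\in[1,p]$ satisfies either $s\ge\|x^*\|_0$ or $s\ge1/(q\kappa^2)$.
- **A3.** $n\alpha\ge C_0m$, where $m=s\ln(ep/s)+\ln p/\bar q$ and $C_0$ is a large absolute constant.

The choice $\alpha=1/2$ needs no knowledge of $s$. The choice $\alpha=C_0m/n$ gives the smallest $\omega_k$. The absolute constants $K_0,\dots,K_4$ below are fixed in the proofs.

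#### 2.3.1 Screening, fitting and debiasing

Put $\tilde y=e^{-\kappa^2/2}y$. Then

$$
\mathbb E[\tilde y\mid a]=\mu,\qquad\operatorname{Var}(\tilde y\mid a)=(e^{\kappa^2}-1)\mu^2\le2\kappa^2\mu^2. \tag{6}
$$

**Step 1: assign a level to each sample.** Using the first batch, define

$$
\hat F(t)=\tfrac1N\#\{i:y_i\le t\},\qquad\hat F_k(t)=\tfrac1N\#\{i:a_{ik}=1,\ y_i\le t\}.
$$

Call $t\in2^{\mathbb Z}$ *regular* if $\hat F(t)\ge\alpha/8$ and $\hat F(2^jt)\le8^j\hat F(t)$ for all integers $j\ge1$. The *level* of sample $k$ is

$$
t_k=\inf\big\{t\text{ regular}:\ \hat F_k(2K_0t)\ge q\hat F(t)/64\big\}. \tag{7}
$$

Let $U_t=\{k:t_k\le t\}$. A pool is *inside* $U_t$ if all its members belong to $U_t$. For a fresh pool this has probability $\pi_t=(1-q)^{p-|U_t|}$. Steps 2 and 3 are run for each positive $t\in\{t_1,\dots,t_p\}$.

**Step 2: fit.** Let $B_t$ consist of the second-batch pools inside $U_t$ with $\tilde y_i\le K_2t/\sqrt{\bar q}$. Choose

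$$
z^t\in\operatorname*{argmin}_{z\ge0,\ \operatorname{supp}z\subseteq U_t}\ \sum_{i\in B_t}|\tilde y_i-\langle a_i,z\rangle|.
$$

**Step 3: repair large errors.** Put $b_l=a_l$ if $q\le1/2$, and $b_l=a_l-1$ otherwise. For $l\in U_t$, take the median of $b_{il}(\tilde y_i-\langle a_i,z^t\rangle)$ over the third-batch pools inside $U_t$ with $b_{il}\neq0$. Let $d_l^t$ be this median if its absolute value exceeds $2K_3\kappa t$, and zero otherwise. Define

$$
f_t(a)=\langle a,z^t\rangle+\sum_{l\in U_t}b_ld_l^t.
$$

This predictor is affine in $a$, with slopes $w_l^t=z_l^t+d_l^t$.

**Step 4: debias.** If $t_k=0$, set $\tilde x_k=0$. Otherwise define, for a fresh pool,

$$
T_k=\max\big(\{t_k\}\cup\{t_l:a_l=1\}\big),\qquad J_k=\mathbb E\,T_k^{-2},\qquad
X_k=\frac{a_k-q}{\bar q}\cdot\frac{\tilde y-f_{T_k}(a)}{T_k^2}.
$$

Let $\bar X_k$ be the fourth-batch average of $X_k$ after clipping it to $[-M_k,M_k]$, where $M_k=\kappa\sqrt{NJ_k/(\bar qL)}$. Set

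$$
\tilde x_k=J_k^{-1}\big(\mathbb E[T_k^{-2}w_k^{T_k}]+\bar X_k\big).
$$

The expectations in Step 4 are over the fresh pool only. They are explicit finite sums, because $\mathbb P(T_k\le t)=\pi_t$ for $t\ge t_k$. If any quantity above is undefined, we output $\hat x=0$.

The tests in Step 1 do not change above the largest reading, or below the smallest positive reading divided by $2K_0n$. Step 2 solves at most $p$ linear programs. The running time is therefore polynomial in the input length.

Several ingredients are borrowed. Clearing samples is the COMP rule [3], and levels are a noise-tolerant relative of its tropical version [13]. Step 2 is the nonnegative least absolute deviation decoder of [11]. Step 3 resembles an iteration of sparse matching pursuit [15]. Step 4 combines one-step debiasing [16] with a truncated mean [17]. The new ingredient is the decomposition into levels, which lets the estimator collect Fisher information from pools of very different loads.

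#### 2.3.2 Data-dependent weights

All proofs are in the Supplemental Material.

**Proposition 1 (Weights).** *Assume A1–A3. Define*

$$
\beta_k=K_4\,\kappa\sqrt{\frac{L}{N\bar qJ_k}}\quad\text{if }t_k>0,\qquad\beta_k=0\quad\text{if }t_k=0.
$$

*There is an event $\mathcal E$, determined by the first three batches and of probability at least $1-p^{-2}$, on which, for all $k$ and all $v\ge1$,*

$$
\beta_k\le C\sqrt L\,\omega_k,\qquad
\mathbb P\big(|\tilde x_k-x_k^*|>v\beta_k\ \big|\ \text{first three batches}\big)\le2e^{-vL}.
$$

**Comments on Proposition 1:**

1. The weights are computed from the data and involve no estimate of $\|x^*\|_1$.
2. With $L=2\ln p$, Condition $\mathscr C$ holds with probability at least $1-3/p$. The intervals $\tilde x_k\pm\beta_k$ are then simultaneous confidence intervals for the loads.

### 2.4 Performance Bounds

The following is our main result.

**Proposition 2 (Performance bounds).** *Assume A1–A3.*

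*(a) Take $L=2\ln p$. With probability at least $1-3/p$, simultaneously for all $k$,*

$$
0\le x_k^*-\hat x_k\le2\beta_k\le C\sqrt{\ln p}\;\omega_k. \tag{8}
$$

*In particular, $\hat x$ vanishes outside the support $S$ of $x^*$, and $\|\hat x-x^*\|_2\le2\|\beta_S\|_2$. For any single $k$, (8) fails with probability at most $3/p^2$.*

*(b) Suppose that $x^*$ is supported in a set $S$ of size $s$. Take*

$$
L=1+\big(\ln(p/s)-Nq(1-q)^s\big)_+ .
$$

*Then*

$$
\mathbb E\big[\|\hat x-x^*\|_2^2\,\mathbf 1_{\mathcal E}\big]\le CL\sum_{k\in S}\omega_k^2\le C\,\frac{\kappa^2(1+qs)^2L}{n\bar q}\,\|x^*\|_2^2. \tag{9}
$$

**Comments on Proposition 2:**

1. Up to constants, A1–A3 with $\alpha=1/2$ are weaker than the conditions in [1].
2. For $q\le1/2$, (4) with $j=0$ shows that (8) is never larger in order than the first term of (1). With $\alpha=1/8$, we may take $j=\lfloor1/q\rfloor$. So the $\lfloor1/q\rfloor$ strongest samples can be made arbitrarily strong without harming the guarantee for the others.
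3. As $\kappa\to0$ with the other parameters fixed, the bounds for sparse signals tend to zero.

### 2.5 Lower Bounds

**Proposition 3 (Lower bound for each signal).** *Let $q\le1/2$, $L>0$ and $0<\alpha\le\min\{1/2,L/(8nq)\}$. Fix any $x^*\ge0$ and any $k$. Let $x'$ be obtained by adding $\delta=\sqrt L\,\omega_k/5$ to $x_k^*$. Every estimator satisfies*

$$
\max_{x\in\{x^*,x'\}}\mathbb P_x\Big(|\hat x_k-x_k|\ge\tfrac1{10}\sqrt L\,\omega_k\Big)\ge\tfrac14e^{-L}.
$$

Following [1], write $\mathrm{RRMSE}=\|\hat x-x^*\|_2/\|x^*\|_2$.

**Proposition 4 (Minimax lower bounds).** *In each case below, for every estimator there is an $s$-sparse $x^*\ge0$ for which the stated inequality holds with probability at least $1/8$.*

*(a) If the rows $a_i\in[0,\infty)^p$ are chosen in any way, possibly adaptively, then $\mathrm{RRMSE}^2\ge c\min\{1,\kappa^2s/n\}$.*

*(b) For Bernoulli($q$) pools, $\mathrm{RRMSE}^2\ge c\min\{1,\kappa^2(1+qs)^2/(nq)\}$.*

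*(c) For Bernoulli($q$) pools, let $p\ge16s$ and $\ell=\ln\lfloor p/s\rfloor$. If an integer $r\in[1/q,s/2]$ satisfies $nq(1-q)^{s-r}\le\ell/16$, then*

$$
\mathrm{RRMSE}^2\ge c\min\big\{r/s,\ \kappa^2qs\,(e^{r\ell/(4n)}-1)\big\}.
$$

**Comments on Propositions 3 and 4:** Throughout, $q\le1/2$.

1. *Optimality for each signal.* Take $L=\ln p$ and $\alpha=\ln p/(8nq)$, assumed to be at most $1/2$. By Proposition 3, no estimator using $n$ pools has error below $\sqrt{\ln p}\,\omega_k/10$ at both $x^*$ and $x'$ with failure probability below $1/(4p)$. This holds even if it is told the two vectors.

   Now give our estimator $\lambda n$ pools and the same $\alpha$, where $\lambda=C(1+qs)$ and $s$ satisfies A2 for both vectors. Then A3 holds. We check in Section S4 that $\omega_k(x')\le7\omega_k(x^*)$. So Proposition 2(a) gives the same accuracy at both vectors, with failure probability $3/p^2$.

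   The value $s=\min\{p,\lceil1/(q\kappa^2)\rceil\}$ is always allowed, so $\lambda\le C/\kappa^2$ works for all nonnegative signals. If $\|x^*\|_0\lesssim1/q$, then $\lambda$ is an absolute constant.

2. *The minimax rate.* Let $p\ge16s$, $n\ge2C_0m$ and $\varepsilon\in(0,1/2]$. Combine Proposition 4 with (9), Markov's inequality and the trivial estimator $0$. The minimax RRMSE at constant confidence has order
$$
\begin{cases}
\min\{1,\ \kappa(1+qs)/\sqrt{nq}\}&\text{if } nq(1-q)^s\ge4\ln(p/s),\\[2pt]
\min\{1,\ \kappa s\sqrt{q\ln(p/s)/n}\}&\text{if } nq(1-q)^{(1-\varepsilon)s}\le\ell/16\text{ and }qs\ge2/\varepsilon.
\end{cases}
$$
The second case uses $r=\lfloor\varepsilon s\rfloor$, and its constants depend on $\varepsilon$. The logarithm appears when negative pools become too rare to clear the healthy samples.

3. *Both terms of $m$ are needed.* If $nq\le\frac14\ln p$, a given sample is in no pool with probability at least $p^{-1/2}$. This rules out (8) for large $p$ and small $\kappa$. Next let $p\ge16s$, $qs\ge3$ and $n=s\ell/u$ with $u\ge16$. Proposition 4(c) applies with $r=\lfloor s/2\rfloor$ and gives the lower bound $c\min\{1,\kappa^2qs(e^{u/12}-1)\}$. Inequality (9) would give $C\kappa^2qsu$. These are incompatible when $u$ is a large constant and $\kappa^2qs$ is small.

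## 3. Worked Examples

We evaluate the bounds in three settings. We have not run simulations.

**Small pools.** Let $x^*$ be $s$-sparse, $q=1/(s+1)$, $\alpha=1/6$ and $n\ge Cs\ln p$. Using (4) with $j=s$, inequality (8) becomes

$$
|\hat x_k-x_k^*|\le C\kappa\sqrt{\frac{s\ln p}{n}}\;x_k^*\qquad\text{for all }k.
$$

Every load is recovered with small relative error, however widely the loads vary. Sensitivity and specificity both equal one. Proposition 2(b) applies with $L=1$ and gives an RRMSE of order $\kappa\sqrt{s/n}$. By Proposition 4(a), no pooling scheme does better. For this $q$, the result of [1] requires $n\gtrsim s^3\ln p$.

**One strong positive.** Let $q=1/2$ and $\alpha=1/4$. Suppose that one load equals $H\ge1$ and $s-1$ loads equal $1$. By (4) with $j=1$, the error on each weak sample is at most $C\kappa s\sqrt{\ln p/n}$ for every $H$. Every weight in (1) grows linearly with $H$.

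**No exact zeros.** In the simulations of [1], healthy samples have small positive loads, which the theory of that paper excludes. The second alternative in A2 covers such signals once $n\ge C\ln p/(\bar q\kappa^2)$.

## 4. Conclusion

Under exact lognormal noise of a fixed level, each viral load can be estimated as accurately as if all the others were known, at the cost of a constant factor in the number of pools.

The result has limitations. It concerns the estimator (5), and we make no new claim about the two estimators of [1]. Our constants are very large and have not been optimized. The lower bounds match only for $q\le1/2$. The signal-by-signal factor $\lambda$ can grow when $\kappa\to0$ and $q\|x^*\|_0\to\infty$ together. We have also not determined the minimax RRMSE inside the transition window.

---

# Supplemental Material

## S1. Preliminaries

We use the following standard facts, for which see [18]. The $\epsilon_i$ are independent random signs.

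- **(F1) Chernoff and Bernstein.** A binomial variable with mean $u$ falls outside $[u/2,2u]$ with probability at most $2e^{-u/8}$. An average of $N$ independent centred variables, bounded by $M$ and with variances at most $v$, exceeds $u$ with probability at most $\exp(-Nu^2/(2v+2Mu/3))$.
- **(F2) Symmetrization, contraction and Bousquet's inequality.** Let $\psi:\mathbb R\to[0,M]$ be 1-Lipschitz with $\psi(0)=0$. Let $\mathcal H$ be a bounded set on which $\mathbb E\psi(\langle a,h\rangle)^2\le v$, and put
$$
\Delta=\sup_{h\in\mathcal H}\Big\{\mathbb E\psi(\langle a,h\rangle)-\frac1N\sum_{i\le N}\psi(\langle a_i,h\rangle)\Big\}.
$$
Then $\mathbb E\Delta\le2\,\mathbb E\sup_h\frac1N\sum_i\epsilon_i\langle a_i,h\rangle$. With probability at least $1-e^{-u}$, we have $\Delta\le2\mathbb E\Delta+\sqrt{2vu/N}+2Mu/N$.
- **(F3) Convex concentration.** A convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.
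- **(F4) Khintchine.** $\mathbb E|\sum_l\epsilon_lh_l|\ge\|h\|_2/\sqrt2$.

Call an event *likely* if it fails with probability at most $Ce^{-cN\alpha\bar q}$, conditionally on the earlier batches. By A3, $N\alpha\bar q\ge(C_0/4)\ln p$. We choose $C_0$ last, so that $Cp^2$ likely events hold together with probability at least $1-p^{-2}$. The event $\mathcal E$ is the intersection of the likely events in Section S2.

**Lemma S1.** *Let $P$ be the distribution function of a variable in $[0,\infty]$, and $\hat P$ its empirical version from $N$ samples. Suppose $N\varepsilon\ge8$. With probability at least $1-4e^{-N\varepsilon/8}$, for all finite $t$,*

$$
\hat P(t)\le4\max\{P(t),\varepsilon\},\qquad\text{and}\qquad\hat P(t)\ge P(t)/4\ \text{ if }P(t)\ge\varepsilon.
$$

*Proof.* We may write $\hat P(t)=\hat G(P(t))$, where $\hat G$ is the empirical distribution function of $N$ uniform variables. By (F1) and a union bound, $\hat G(u)\in[u/2,2u]$ at all points $u=2^j\varepsilon\le1$, $j\ge0$, with the stated probability. Monotonicity handles the other values of $u$. ∎

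## S2. Proof of Proposition 1

### S2.1 Properties of the levels

Let $F(t)=\mathbb P(y\le t)$, $F_k(t)=\mathbb P(a_k=1,y\le t)$ and $F_0(t)=\mathbb P(\mu\le t)$. Since $g\le0$ with probability $1/2$, we have $F\ge F_0/2$.

Apply Lemma S1 with $\varepsilon=q\alpha/4096$ to $F,F_1,\dots,F_p$. For $F_k$, use the variable equal to $y$ if $a_k=1$ and to $\infty$ otherwise. These $p+1$ events are likely. From now on we fix a first batch on which they hold. Set

$$
K_0=512e^8,\qquad K_1=2^{15}e^8(2K_0)^4.
$$

**Lemma S2.** *Every $t_k$ is finite, and $x_k^*\le K_1t_k$. For each regular $t$:*

1. *if $x_k^*\le K_0t$, then $t_k\le t$;*
2. *$\pi_t\ge\hat F(t)/8\ge\alpha/64$;*
3. *$\nu_t:=q\sum_{k\in U_t}x_k^*\le Ct$.*

*Proof.* Fix a regular $t$ and put $\phi=\hat F(t)$. Since $\phi>4\varepsilon$, Lemma S1 gives $F(t)\ge\phi/4>\varepsilon$. Hence $F\le4\hat F$ on $[t,\infty)$. Rounding $u$ up to a power of two and using regularity, we obtain

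$$
F_0(ut)\le8\hat F(ut)\le64u^3\phi\qquad(u\ge1). \tag{10}
$$

Let $V=e^{-\kappa g}$, so that $y\le v$ exactly when $\mu\le vV$. The variable $V$ is independent of $\mu$, and $\mathbb EV^4\le e^8$. For $u,K\ge1$, (10) gives

$$
\mathbb P(\mu\le utV,\ V\ge K)\le64u^3\phi\,\mathbb E[V^3\mathbf 1_{V\ge K}]\le64e^8u^3\phi/K. \tag{11}
$$

Taking $u=1$ and $K=K_0$ yields $\phi/4\le F(t)\le F_0(K_0t)+\phi/8$. Therefore

$$
F_0(K_0t)\ge\phi/8. \tag{12}
$$

Now consider $F_k(2K_0t)=q\,\mathbb P(x_k^*+\mu_{-k}\le2K_0tV)$.

Suppose $x_k^*\le K_0t$. The event then holds whenever $V\ge1$ and $\mu\le K_0t$, so $F_k(2K_0t)\ge q\phi/16\ge\varepsilon$. Hence $\hat F_k(2K_0t)\ge q\phi/64$, which proves item 1. All large powers of two are regular, so $t_k<\infty$.

Suppose instead $x_k^*\ge K_1t$. The event then forces $\mu\le2K_0tV$ and $V\ge K_1/(2K_0)$. By (11), $F_k(2K_0t)\le q\phi/512$. Also $\varepsilon\le q\phi/512$, so $\hat F_k(2K_0t)\le q\phi/128$ and the test in (7) fails. Taking the infimum in (7) gives $x_k^*\le K_1t_k$.

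By item 1, every sample outside $U_t$ has load above $K_0t$. So a pool with $\mu\le K_0t$ is inside $U_t$, and (12) gives item 2.

For item 3, let $\mu'=\sum_{k\in U_t}a_kx_k^*$. Its summands lie in $[0,K_1t]$. Since $1-e^{-v}\ge v/2$ on $[0,1]$, we have $\mathbb Ee^{-\mu'/(K_1t)}\le e^{-\nu_t/(2K_1t)}$. Consequently

$$
\phi/8\le F_0(K_0t)=\pi_t\,\mathbb P(\mu'\le K_0t)\le\pi_t\,e^{1-\nu_t/(2K_1t)}.
$$

We may assume $2\nu_t\ge t$. Markov's inequality and (10) then give

$$
\pi_t/2\le F_0(2\nu_t)\le512(\nu_t/t)^3\phi .
$$

Together these yield $1\le2^{13}(\nu_t/t)^3e^{1-\nu_t/(2K_1t)}$, which bounds $\nu_t/t$ by an absolute constant. ∎

Every positive level is regular. Write $\mathbb E_t$ for expectation over a fresh pool conditioned to be inside $U_t$. Its entries in $U_t$ remain independent Bernoulli($q$). Lemma S2 gives

$$
\|x^*_{U_t}\|_\infty\le Ct,\qquad\|x^*_{U_t}\|_1\le Ct/q,\qquad\|x^*_{U_t}\|_2^2\le Ct^2/q,\qquad\mathbb E_t\mu^2\le Ct^2. \tag{13}
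$$

### S2.2 The levels capture the Fisher information

**Lemma S3.** *If $t_k>0$, then*

$$
c\,\mathbb E(x_k^*+\mu+\tau_\alpha)^{-2}\le\sum_{t\ge t_k,\ t\text{ regular}}\frac{\pi_t}{t^2}\le\frac43J_k.
$$

*Proof.* All sums run over powers of two. The middle expression is at most $\mathbb E\sum_{t\ge T_k}t^{-2}=\frac43J_k$.

Let $u=x_k^*+\tau_\alpha$. For every real $t\ge u$ we have $F(t)\ge\alpha/2$, so

$$
\hat F(t)\ge F_0(t)/8\ge\alpha/8. \tag{14}
$$

Suppose first that $u=0$. Then every sufficiently small power of two is regular. Indeed, $\hat F(2^jt)=\hat F(0)$ for the finitely many $j$ with $8^j<8/\alpha$, and $8^j\hat F(t)\ge1$ for all other $j$. Item 1 of Lemma S2 would then give $t_k=0$. So $u>0$.

For each power of two $t\ge u$, let $t^+$ maximize $\hat F(v)/v^3$ over powers of two $v\ge t$. By (14) and maximality, $t^+$ is regular. Since $t^+\ge x_k^*$, Lemma S2 gives $t^+\ge t_k$. Moreover,

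$$
\frac{\hat F(t)}{t^2}\le\frac t{t^+}\cdot\frac{\hat F(t^+)}{(t^+)^2}.
$$

For a given value of $t^+$, the factors $t/t^+$ sum to at most $2$. By (14) and item 2 of Lemma S2,

$$
\sum_{t\ge u}\frac{F_0(t)}{t^2}\le8\sum_{t\ge u}\frac{\hat F(t)}{t^2}\le128\sum_{t\ge t_k,\ t\text{ regular}}\frac{\pi_t}{t^2}.
$$

The left side equals $\mathbb E\sum_{t\ge\max(u,\mu)}t^{-2}$, which is at least $\frac14\mathbb E(u+\mu)^{-2}$. ∎

Lemma S3 proves $\beta_k\le C\sqrt L\,\omega_k$ when $t_k>0$. When $t_k=0$, Lemma S2 gives $x_k^*=0=\tilde x_k$, and both claims of Proposition 1 are immediate.

### S2.3 A lower bound for the pooling matrix

Define $\|h\|_*=\mathbb E|\langle a,h\rangle|$. The next two lemmas replace the restricted eigenvalue condition of [1]. The second follows the truncation and symmetrization scheme of the small-ball method [19].

**Lemma S4.** *Suppose $\|h\|_*\le1$, and let $D=\{l:|h_l|>1\}$. Then*

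$$
q\Big|\sum_lh_l\Big|\le1,\qquad\bar q\sum_l\min(h_l^2,1)\le5,\qquad\bar q\|h_D\|_1\le5.
$$

*Proof.* The first bound is Jensen's inequality. If $a'$ is an independent copy of $a$, then $a_l-a_l'$ has the law of $\epsilon_l\chi_l$ with $\chi_l\sim\text{Bernoulli}(2\bar q)$. By (F4),

$$
\mathbb E\Big(\sum_l\chi_lh_l^2\Big)^{1/2}\le2\sqrt2. \tag{15}
$$

Let $Q=\sum_l\chi_l\min(h_l^2,1)$ and $v=\mathbb EQ$. Hölder's inequality gives $v^3\le(\mathbb E\sqrt Q)^2\,\mathbb EQ^2\le8(v^2+v)$. So $v\le9$, which proves the second bound and shows that $2\bar q|D|\le9$.

By Cauchy–Schwarz,

$$
\Big(\sum_{l\in D}\chi_lh_l^2\Big)^{1/2}\ge\sum_{l\in D}\chi_l|h_l|\Big(1+\sum_{j\in D\setminus\{l\}}\chi_j\Big)^{-1/2}.
$$

By independence and Jensen's inequality, the right side has mean at least $2\bar q\|h_D\|_1/\sqrt{10}$. Comparing with (15) gives the third bound. ∎

**Lemma S5.** *Fix an absolute constant $K$, and let*

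$$
\mathcal H=\big\{h:\ \|h\|_*=1,\ \|h\|_1\le K(1/\bar q+\sqrt{s/\bar q})\big\}.
$$

*Take $N'\ge Cm$ independent Bernoulli($q$) rows. With probability at least $1-e^{-cN'\bar q}$,*

$$
\sum_{i\in B}|\langle a_i,h\rangle|\ge N'/4
$$

*for all $h\in\mathcal H$ and all sets $B$ that omit at most $\bar qN'/108$ rows.*

*Proof.* For $h\in\mathcal H$, Lemma S4 gives

$$
\mathbb E\langle a,h\rangle^2\le\bar q\|h\|_2^2+1\le25/\bar q+6\le M:=27/\bar q .
$$

Let $\psi(v)=\min(|v|,M)$. Since $(|v|-M)_+\le v^2/(4M)$, we have $\mathbb E\psi(\langle a,h\rangle)\ge3/4$. Also $\mathbb E\psi(\langle a,h\rangle)^2\le M$.

We now bound the Rademacher average in (F2). Put $\xi_l=\frac1{N'}\sum_i\epsilon_i(a_{il}-q)$. For $1\le\gamma\le N'\bar q$ and $v\ge1$, Bernstein's inequality gives

$$
\mathbb P\big(|\xi_l|>2v\sqrt{\bar q\gamma/N'}\big)\le2e^{-v\gamma}.
$$

Let $\theta=2\sqrt{\bar q\ln(ep/s)/N'}$. Integrating this tail with $\gamma=\ln(ep)$ and with $\gamma=\ln(ep/s)$, we obtain

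$$
\mathbb E\|\xi\|_\infty\le C\sqrt{\bar q\ln p/N'},\qquad\mathbb E\sum_l(|\xi_l|-\theta)_+^2\le2s\theta^2.
$$

Use $|\xi_l|\le\theta+(|\xi_l|-\theta)_+$, and split the second term according to whether $l\in D$. By Lemma S4, for all $h\in\mathcal H$,

$$
\frac1{N'}\sum_i\epsilon_i\langle a_i,h\rangle\le\frac{|\sum_i\epsilon_i|}{N'}+\theta\|h\|_1+\frac5{\bar q}\|\xi\|_\infty+\Big(\frac5{\bar q}\sum_l(|\xi_l|-\theta)_+^2\Big)^{1/2}.
$$

The expected supremum is therefore at most $C\sqrt{m/N'}$, so $\mathbb E\Delta\le1/16$. By (F2) with $u=cN'\bar q$, we have $\Delta\le1/4$ with the stated probability.

On that event, $\sum_i\psi(\langle a_i,h\rangle)\ge N'/2$ for all $h\in\mathcal H$. The omitted rows contribute at most $M\bar qN'/108=N'/4$. ∎

### S2.4 Accuracy of the predictors

**Lemma S6.** *For suitable $K_2$ and $K_3$, and for each positive level $t$, the following hold on an intersection of at most $Cp$ likely events:*

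$$
\mathbb E_t(f_t(a)-\mu)^2\le C\kappa^2t^2,\qquad\max_{l\in U_t}|w_l^t-x_l^*|\le C\kappa t.
$$

*Proof.* Restrict all vectors to $U_t$. Write $x=x^*_{U_t}$, $h=z^t-x$ and $\rho=\|h\|_*$.

*The noise in Step 2.* Condition on which second-batch pools are inside $U_t$. By Lemma S2, it is likely that their number satisfies $N'\ge N\alpha/128$. For these pools, each of the following is likely.

- At most $\bar qN'/108$ are omitted from $B_t$. By (6), (13) and Markov's inequality, each is omitted with probability at most $C\bar q/K_2^2$. Choose $K_2$ to make this at most $\bar q/216$, and use (F1).
- $\sum_{i\in B_t}\tilde y_i^2\le CN't^2$. This is Bernstein's inequality for the variables $\tilde y_i^2\mathbf 1_{i\in B_t}$, which lie in $[0,K_2^2t^2/\bar q]$ and have mean at most $Ct^2$.
- $\sum_i\mu_i^2\le CN't^2$. This follows from (F3) and (13), because $(\sum_i\mu_i^2)^{1/2}$ is convex and $\|x\|_2$-Lipschitz in the matrix entries.
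- $\sum_i(|g_i|+1)^2\le CN'$, by the chi-squared tail bound.

The mean value theorem gives $|\tilde y_i-\mu_i|\le\kappa(|g_i|+1)(\tilde y_i+\mu_i)$. The vector $x$ is feasible in Step 2, so optimality and Cauchy–Schwarz yield

$$
\sum_{i\in B_t}|\langle a_i,h\rangle|\le2\sum_{i\in B_t}|\tilde y_i-\mu_i|\le CN'\kappa t. \tag{16}
$$

*The error of Step 2.* We claim that $\rho\le C\kappa t$, and may assume $\rho\ge\kappa t$. Let $h_-$ be the negative part of $h$. Then

$$
\|h\|_1=\sum_lh_l+2\|h_-\|_1\le\rho/q+2\|h_-\|_1,
$$

and $h_-\le x$ because $z^t\ge0$. There are two cases, according to A2.

- If $\|x^*\|_0\le s$, then $h_-$ has at most $s$ nonzero entries. Lemma S4 applied to $h/\rho$ gives $\|h_-\|_1\le\rho(5/\bar q+\sqrt{5s/\bar q})$.
- If $s\ge1/(q\kappa^2)$, then (13) gives $\|h_-\|_1\le Ct/q\le C\rho/(q\kappa)\le C\rho\sqrt{s/\bar q}$.

In both cases $h/\rho\in\mathcal H$ for an absolute $K$. By A3, the event in Lemma S5 is likely. On it, (16) gives $N'\rho/4\le CN'\kappa t$, which proves the claim.

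*The medians.* Fix the second batch and $l\in U_t$. The variable $R_l=\langle a,h\rangle-b_lh_l$ does not depend on $a_l$. It equals $\langle a,h\rangle$ when $b_l=0$, which has probability at least $1/2$. Hence $\mathbb E_t|R_l|\le2\rho$. When $b_l\ne0$,

$$
b_l(\tilde y-\langle a,z^t\rangle)=-h_l+b_l(\tilde y-\mu-R_l).
$$

By (6) and (13), $\mathbb E_t[\,|\tilde y-\mu|\mid a_l]\le\sqrt2\kappa(x_l+\nu_t)\le C\kappa t$.

Put $\eta=K_3\kappa t$. By Markov's inequality, we can choose $K_3$ so that $\eta\ge\rho$ and so that, given $b_l\ne0$, we have $|\tilde y-\mu-R_l|\le\eta$ with probability at least $3/4$. It is likely that at least $N\alpha\bar q/128$ pools enter the median. By (F1), it is therefore likely that the median is within $\eta$ of $-h_l$. Assume this for all $l\in U_t$.

*The repaired predictor.* If $d_l^t=0$, then $|h_l|\le3\eta$. If $d_l^t\ne0$, then $|h_l|>\eta\ge|h_l+d_l^t|$, and so $|d_l^t|\le2|h_l|$. In both cases,

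$$
|w_l^t-x_l|=|h_l+d_l^t|\le3\min(|h_l|,\eta).
$$

Lemma S4 applied to $h/\eta$ now gives

$$
\operatorname{Var}_t(f_t(a)-\mu)=\bar q\|h+d^t\|_2^2\le45\eta^2,\qquad
|\mathbb E_t(f_t(a)-\mu)|\le\rho+2\bar q\|d^t\|_1\le21\eta .
$$

Both bounds of the lemma follow. ∎

### S2.5 Bounding $|\tilde x_k-x_k^*|$

Fix the first three batches in $\mathcal E$, and a sample $k$ with $t_k>0$. The variable $T_k$ does not depend on $a_k$. Given the other entries of $a$, the function $\mu-f_{T_k}(a)$ is affine in $a_k$ with slope $x_k^*-w_k^{T_k}$. Since $\operatorname{Var}a_k=\bar q$, (6) gives the exact identity

$$
\mathbb EX_k=J_kx_k^*-\mathbb E[T_k^{-2}w_k^{T_k}].
$$

Hence $\tilde x_k-x_k^*=(\bar X_k-\mathbb EX_k)/J_k$.

On $\{T_k=t\}$, the pool is inside $U_t$ and $k\in U_t$. For either value of $a_k$, the conditional mean of $(\tilde y-f_t)^2$ given the pool is at most

$$
2\kappa^2(\mu+x_k^*)^2+\big(|\mu-f_t(a)|+|w_k^t-x_k^*|\big)^2,
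$$

and this remains true whichever value of $a_k$ is used in the displayed expression. By (13) and Lemma S6, the expression has $\mathbb E_t$-mean at most $C\kappa^2t^2$. Summing over $t$ and using Lemma S3, we obtain

$$
\mathbb EX_k^2\le\frac{C\kappa^2}{\bar q}\sum_{t\ge t_k,\ t\text{ regular}}\frac{\pi_t}{t^2}\le\frac{C_1\kappa^2J_k}{\bar q}=\frac{C_1M_k^2L}{N}
$$

for an absolute constant $C_1$.

Let $Y\in[-1,1]$ be the clipped value of $X_k$ divided by $M_k$. The bias from clipping satisfies

$$
|M_k\mathbb EY-\mathbb EX_k|\le\mathbb EX_k^2/M_k\le C_1M_kL/N .
$$

Since $e^u\le1+u+u^2$ on $[-1,1]$, we also have $\mathbb Ee^{\pm(Y-\mathbb EY)}\le e^{C_1L/N}$. Markov's inequality gives

$$
\mathbb P\Big(\Big|\sum_{i\le N}(Y_i-\mathbb EY)\Big|>(C_1+v)L\Big)\le2e^{-vL}.
$$

Outside this event,

$$
|\tilde x_k-x_k^*|\le(2C_1+v)\frac{M_kL}{NJ_k}=(2C_1+v)\,\kappa\sqrt{\frac L{N\bar qJ_k}}.
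$$

Taking $K_4=2C_1+1$ completes the proof of Proposition 1. ∎

## S3. Proof of Proposition 2

A cleared sample has $x_k^*=0$, so it is estimated exactly.

(a) For an uncleared sample, $|\tilde x_k-x_k^*|\le\beta_k$ implies $x_k^*-2\beta_k\le(\tilde x_k-\beta_k)_+\le x_k^*$. Apply Proposition 1 with $v=1$. The failure probability is at most $3/p^2$ for one coordinate, and at most $p^{-2}+2/p$ for all coordinates.

(b) Condition on first three batches in $\mathcal E$. Integrating the tail in Proposition 1 gives

$$
\mathbb E\big(|\tilde x_k-x_k^*|-\beta_k\big)_+^2\le4\beta_k^2e^{-L}.
$$

For $k\in S$, we have $|\hat x_k-x_k^*|\le|\tilde x_k-x_k^*|+\beta_k$. The mean squared error is thus at most $C\beta_k^2\le CL\omega_k^2$.

For $k\notin S$, the $\omega_k$ share a common value $\omega_0\le\min_{l\in S}\omega_l$. An uncleared such sample has mean squared error at most $CL\omega_0^2e^{-L}$. Unconditionally, it is uncleared with probability at most $e^{-Nq(1-q)^s}$. By the choice of $L$, these samples contribute in total at most

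$$
CL\omega_0^2\;p\,e^{-L-Nq(1-q)^s}\le CLs\,\omega_0^2\le CL\sum_{k\in S}\omega_k^2 .
$$

This proves the first inequality in (9). The second follows from (4) with $j=0$ and from $\|x^*\|_1^2\le s\|x^*\|_2^2$. ∎

## S4. Proof of Proposition 3 and Proposition 4

We use the methods of Le Cam, Assouad and Fano; see [20, Chapter 2].

### S4.1 Proposition 3

Assume $\omega_k>0$, since otherwise there is nothing to prove. Let $1-H$ be the Hellinger affinity between the laws of $(a,y)$ under $x^*$ and $x'$. The laws differ only when $a_k=1$. The two loads are then $\mu_+=x_k^*+\mu_{-k}$ and $\mu_++\delta$.

Two normal laws with variance $\kappa^2$ and means $d$ apart have affinity $e^{-d^2/(8\kappa^2)}$. Hence

$$
H\le q\,\mathbb E\min\Big\{1,\frac{\delta^2}{8\kappa^2\mu_+^2}\Big\},
$$

where the minimum is $1$ if $\mu_+=0$. We have $\mu_+\ge\max(x_k^*,\mu)$, so $3\mu_+\ge x_k^*+\mu+\tau_\alpha$ whenever $\mu\ge\tau_\alpha$. Also $\mathbb P(\mu<\tau_\alpha)\le\alpha$. By (3),

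$$
H\le q\alpha+\frac{9\delta^2}{8n(1-q)\omega_k^2}\le\frac L{4n}.
$$

Since $H\le q\le1/2$, the two error probabilities of any test sum to at least

$$
\tfrac12(1-H)^{2n}\ge\tfrac12e^{-4nH}\ge\tfrac12e^{-L}.
$$

An estimate with error below $\delta/2$ identifies the correct vector, and the proposition follows. ∎

We also verify the inequality used in Comment 1 of Section 2.5, where $\alpha=L/(8nq)$. The expectation in (3) is at least $\alpha/(x_k^*+2\tau_\alpha)^2$, so $\delta\le x_k^*+2\tau_\alpha$. Passing from $x^*$ to $x'$ increases each of $x_k^*$, $\mu$ and $\tau_\alpha$ by at most $\delta$. Therefore $\omega_k(x')\le7\omega_k(x^*)$.

### S4.2 Proposition 4(a) and (b)

Fix a set $S$ of size $s$ and $\delta\in(0,1]$. Draw the loads on $S$ uniformly from $\{1,1+\delta\}^S$, and set the others to zero. Flipping coordinate $k$ changes the logarithm of a positive pool load by at most $\delta a_k/\|a_S\|_1$.

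Let $\zeta$ be an upper bound on the mean of $\|a_S\|_2^2/\|a_S\|_1^2$ for every pool, where $0/0=0$. By the chain rule, the Kullback–Leibler divergence caused by one flip, averaged over $k$ and the signal, is at most $n\zeta\delta^2/(2\kappa^2s)$.

Choose $\delta^2=\min\{1,\kappa^2s/(n\zeta)\}$. Pinsker's inequality bounds the average total variation distance by $1/2$. By Assouad's lemma, rounding any estimate to $\{1,1+\delta\}^S$ gets at least $s/4$ coordinates wrong on average. So at least $s/8$ are wrong with probability at least $1/8$. In that case $\mathrm{RRMSE}^2\ge\delta^2/128$.

The value $\zeta=1$ is valid for every adaptive design, which proves (a). For Bernoulli pools, let $Z\sim\mathrm{Bin}(s,q)$. The mean ratio is

$$
\mathbb E[Z^{-1}\mathbf 1_{Z\ge1}]\le\min\Big\{qs,\frac2{qs}\Big\}\le\frac{8qs}{(1+qs)^2},
$$

which proves (b). ∎

### S4.3 Proposition 4(c)

Fix a set $S_0$ of size $s-r$. Outside it, choose $r$ disjoint blocks of $\lfloor p/s\rfloor$ samples each. Let $\Theta$ contain one independent, uniformly chosen sample from each block. Set $x^*=\mathbf 1_{S_0}+\delta\mathbf 1_\Theta$, where

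$$
\delta^2=\min\Big\{1,\ \frac{\kappa^2qs^2}{24r}\big(e^{r\ell/(4n)}-1\big)\Big\}.
$$

The readings are independent given $(A,\Theta)$. So the mutual information between $\Theta$ and the data is at most $nI(\Theta;y\mid a)$. Let $Z_0$ and $Z_1$ count the members of a pool in $S_0$ and in $\Theta$. They are independent binomial variables. We split the information according to $Z_0$.

*Pools with $Z_0=0$.* The reading depends on $\Theta$ only through $Z_1$. A nonnegative integer variable with mean $qr\ge1$ has entropy at most $\ln(e(1+qr))\le2qr$. These pools contribute at most $2nqr(1-q)^{s-r}\le r\ell/8$.

*Pools with $Z_0\ge1$.* Here $\ln y=\ln(Z_0+\delta Z_1)+\kappa g$. Given $a$, the first term has variance at most $\delta^2\operatorname{Var}(Z_1\mid a)/Z_0^2$. The factor $\operatorname{Var}(Z_1\mid a)$ is independent of $Z_0$ and has mean at most $qr$. Also

$$
\mathbb E[Z_0^{-2}\mathbf 1_{Z_0\ge1}]\le\mathbb E\frac6{(Z_0+1)(Z_0+2)}\le\frac{24}{q^2s^2}.
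$$

By the Gaussian channel capacity bound and Jensen's inequality, these pools contribute at most

$$
\frac n2\ln\Big(1+\frac{24\delta^2r}{\kappa^2qs^2}\Big)\le\frac{r\ell}8.
$$

The total information is at most $r\ell/4$. The $r$ components of $\Theta$ are independent, so their individual mutual informations with the data also sum to at most $r\ell/4$.

Decode each block by the position of the largest entry of $\hat x$ in it. Since $\ell\ge4\ln2$, Fano's inequality shows that at least $r/2$ blocks are wrong on average. So at least $r/4$ are wrong with probability at least $1/3$. Each wrong block adds at least $\delta^2/2$ to the squared error, and $\|x^*\|_2^2\le s$. On this event $\mathrm{RRMSE}^2\ge\delta^2r/(8s)$, which is the claimed bound. ∎
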